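**ON A SECOND-MOMENT PROOF OF THE ORACLE INEQUALITY FOR THE AKAIKE METHOD**

Claude

*Autonomous unpublished manuscript*

We revisit the bound of Cao and Golubev on the risk of a least squares polynomial whose degree is selected by the Akaike criterion. We derive it from one algebraic identity and one variance computation, due to Kingman in queueing theory. The proof needs no martingales, exponential moments or tail estimates, and it gives a strictly smaller remainder term.

Key words: Akaike criterion, projection estimator, oracle inequality, random walk, Kingman's bound.

2020 Mathematics Subject Classification: Primary 62G05; secondary 60G50.

## 1. Introduction

The purpose of this note is to show that means and variances suffice to prove the basic oracle inequality for polynomial fitting. Let a function $f$ be observed at $n$ distinct points with independent $\mathcal N(0,\sigma^2)$ errors. Expanding the data in the orthonormal polynomials of the design, listed by increasing degree, we obtain

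$$
Z_k=\theta_k+\varepsilon\xi_k,\qquad k=1,\dots,n. \tag{1}
$$

Here $\theta_k$ are the coefficients of $f$, $\varepsilon=\sigma/\sqrt n$, and the $\xi_k$ are independent standard Gaussian variables. The least squares polynomial of degree at most $m-1$ has coefficients $\hat\theta_k(m)=\mathbf 1(k\le m)Z_k$. Its average squared error over the design is $\|\hat\theta(m)-\theta\|^2$.

Fix a nonempty set $\mathcal M\subseteq\{0,\dots,n\}$ of admissible dimensions. The rule of Akaike (1973) and Mallows (1973) selects

$$
\hat m=\arg\min_{m\in\mathcal M}\Big\{\sum_{k>m}Z_k^2+2\varepsilon^2m\Big\}, \tag{2}
$$

and its performance is compared with the oracle risk

$$
R(\theta)=\min_{m\in\mathcal M}\Big\{\sum_{k>m}\theta_k^2+\varepsilon^2m\Big\}.
$$

Theorem 1 of Cao and Golubev (2005), where $\mathcal M=\{2,\dots,n\}$, asserts that for all $\theta\in\mathbb R^n$ and $\gamma\in(0,1)$

$$
\mathbf E\|\hat\theta(\hat m)-\theta\|^2\le\frac{R(\theta)}{1-\gamma}+\frac{2\varepsilon^2}{1-\gamma}\Big[\frac1\gamma+\frac1{U^{-1}(\gamma/2)}\Big], \tag{3}
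$$

where $U(x)=-1-\log(1-2x)/(2x)$ for $0<x<1/2$.

With unspecified constants, a bound of this kind follows from the work of Kneip (1994) on ordered smoothers. Künzel, Pollard and Yang (2014) give an account of that result based on chaining. The simplest earlier proof known to us is that of Cao and Golubev, who attribute their technique to Golubev (2004) and Golubev and Levit (2004); see also Lemma 3 of Cavalier and Golubev (2006). They represent the linear part of the noise by a Wiener process and build one exponential martingale for it and another for the quadratic part. They then apply the Doob inequality to each and integrate the resulting tail bounds. The function $U$ comes from the Laplace transform of the chi-square law.

We dispense with all of these steps. Inequality (3) concerns an expectation, and the expected maximum of a random walk can be bounded directly by the mean and variance of a single step. That bound is due to Kingman (1962), and its proof, included below, takes a few lines.

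From Cao and Golubev we keep the comparison of the criterion with its value at the oracle, and the idea of giving up a fraction $\gamma$ of the loss to create a negative drift. The connection between the Akaike criterion and random walks is older; see Woodroofe (1982). Our contribution is the reduction of (3) to Kingman's bound, which we have not seen elsewhere.

Section 2 states the results, and Section 3 proves them. The entire proof of (3) consists of Lemma 1 and Section 3.1.

## 2. Oracle Inequalities

2.1. THE AKAIKE METHOD. The main result is the following sharper form of (3).

**Theorem 1.** *For every $\theta\in\mathbb R^n$ and every $\gamma\in(0,1)$,*

$$
(1-\gamma)\,\mathbf E\|\hat\theta(\hat m)-\theta\|^2\le R(\theta)+\frac{2+(2-\gamma)^2}{\gamma}\,\varepsilon^2. \tag{4}
$$

*In particular, (3) holds.*

At $\gamma=1/2$, for example, the coefficient of $\varepsilon^2$ in (4) is $8.5$, while the corresponding coefficient from (3) is about $14.8$.

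Since (4) is explicit, it can be optimized exactly in $\gamma$. Cao and Golubev obtain an excess risk of approximately $\varepsilon\sqrt{24R(\theta)}$ by a Taylor expansion when $R(\theta)\gg\varepsilon^2$. The following version holds without that restriction.

**Corollary 1.** *For every $\theta\in\mathbb R^n$,*

$$
\mathbf E\|\hat\theta(\hat m)-\theta\|^2\le R(\theta)+\varepsilon\sqrt{24\,[R(\theta)+3\varepsilon^2]}+8\varepsilon^2 .
$$

2.2. OTHER LINEAR PENALTIES. For $K>1$, define $\hat m_K$ as in (2), with the penalty $K\varepsilon^2m$ in place of $2\varepsilon^2m$. Put

$$
R^K(\theta)=\min_{m\in\mathcal M}\Big\{\sum_{k>m}\theta_k^2+(K-1)\varepsilon^2m\Big\}.
$$

**Theorem 2.** *For every $\theta\in\mathbb R^n$ and every $\gamma$ with $\max(0,2-K)<\gamma<1$,*

$$
(1-\gamma)\,\mathbf E\|\hat\theta(\hat m_K)-\theta\|^2\le R^K(\theta)+\varepsilon^2\Big[\frac2\gamma+\frac{(2-\gamma)^2}{K-2+\gamma}\Big]. \tag{5}
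$$

This implies both parts of Theorem 3 of Cao and Golubev (2005), as we check in Section 3.3. Their separate results on large deviations, convex combinations and unknown variance are not considered here.

## 3. Proofs

Our only tool is the bound of Kingman (1962). The proof is his variance argument, applied to the recursion of Lindley (1952). We run it over a finite horizon, so that no stationary distribution is needed.

**Lemma 1.** *Let $\eta_1,\eta_2,\dots$ be i.i.d. with mean $-\mu<0$ and finite variance $v$. Put $S_0=0$, $S_j=\eta_1+\dots+\eta_j$ and $M_N=\max_{0\le j\le N}S_j$. Then for every $N$*

$$
\mathbf EM_N\le\frac{v}{2\mu}.
$$

*Proof.* Let $T=\max_{1\le j\le N+1}S_j$, with positive and negative parts $T^+$ and $T^-$. Then $T^+=M_{N+1}$, and $T$ is the sum of $\eta_1$ and a copy of $M_N$ independent of $\eta_1$. Hence

$$
\mathbf ET^-=\mathbf ET^+-\mathbf ET=\mathbf EM_{N+1}-\mathbf EM_N+\mu\ge\mu .
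$$

Since $T^+T^-=0$,

$$
\begin{aligned}
v+\operatorname{Var}M_N=\operatorname{Var}T
&=\operatorname{Var}T^++\operatorname{Var}T^-+2\,\mathbf ET^+\,\mathbf ET^-\\
&\ge\operatorname{Var}M_{N+1}+2\mu\,\mathbf EM_{N+1}.
\end{aligned}
$$

Thus $\operatorname{Var}M_{N+1}-\operatorname{Var}M_N\le v-2\mu\,\mathbf EM_{N+1}$. The right-hand side is nonincreasing in $N$. If it were ever negative, the variances would tend to $-\infty$, which is impossible. $\square$

3.1. PROOF OF THEOREM 1. By scaling, we may take $\varepsilon=1$. The loss at dimension $m$ is

$$
L(m)=\sum_{k\le m}\xi_k^2+\sum_{k>m}\theta_k^2 .
$$

Subtracting $\sum_{k=1}^n\xi_k^2$ from the criterion in (2), we see that $\hat m$ minimizes over $\mathcal M$ the function

$$
C(m)=\sum_{k\le m}(2-\xi_k^2)+\sum_{k>m}(\theta_k^2+2\theta_k\xi_k).
$$

Consequently $\mathbf EC(\hat m)\le\min_{m\in\mathcal M}\mathbf EC(m)=R(\theta)$. Comparing $L$ and $C$ term by term gives, for $0\le m\le n$,

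$$
(1-\gamma)L(m)=C(m)+\underbrace{\sum_{k\le m}\big[(2-\gamma)\xi_k^2-2\big]}_{A(m)}+\underbrace{\sum_{k>m}\big[-2\theta_k\xi_k-\gamma\theta_k^2\big]}_{B(m)} . \tag{6}
$$

The terms of $A$ are i.i.d. with mean $-\gamma$ and variance $2(2-\gamma)^2$. By Lemma 1,

$$
\mathbf E\max_mA(m)\le\frac{(2-\gamma)^2}{\gamma}. \tag{7}
$$

The terms of $B$ are independent with laws $\mathcal N(-\gamma\theta_k^2,4\theta_k^2)$. Suppose first that all $\theta_k^2$ are integer multiples of some $\delta>0$. The $k$th term is then distributed as a sum of $\theta_k^2/\delta$ independent $\mathcal N(-\gamma\delta,4\delta)$ variables. So $B(n),B(n-1),\dots,B(0)$ have the joint law of a random walk with these i.i.d. steps, observed at the times $\sum_{k>m}\theta_k^2/\delta$. By Lemma 1 again,

$$
\mathbf E\max_mB(m)\le\frac{4\delta}{2\gamma\delta}=\frac2\gamma . \tag{8}
$$

This covers every $\theta\in\mathbb Q^n$. The left-hand side is continuous in $\theta$ by dominated convergence, so (8) holds for every $\theta\in\mathbb R^n$.

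Now put $m=\hat m$ in (6) and take expectations. Together with (7) and (8), this gives (4).

Finally, $-\log(1-2x)\ge2x+2x^2$ gives $U(x)\ge x$, and hence $U^{-1}(\gamma/2)\le\gamma/2$. Therefore

$$
\frac{2+(2-\gamma)^2}{\gamma}<\frac6\gamma\le2\Big[\frac1\gamma+\frac1{U^{-1}(\gamma/2)}\Big],
$$

and (3) follows. $\square$

3.2. PROOF OF COROLLARY 1. Take $\varepsilon=1$ and set $u=\mathbf EL(\hat m)+1$. Then (4) reads

$$
(1-\gamma)u\le R(\theta)-3+6/\gamma .
$$

If $u>6$, the choice $\gamma=\sqrt{6/u}$ gives $(\sqrt u-\sqrt6)^2\le R(\theta)+3$. Hence $\sqrt u\le\sqrt6+\sqrt{R(\theta)+3}$, which is also true when $u\le6$. Squaring proves the claim. $\square$

3.3. PROOF OF THEOREM 2. Repeat Section 3.1 with $K-\xi_k^2$ in place of $2-\xi_k^2$ in $C(m)$. Then $\mathbf EC(\hat m_K)\le R^K(\theta)$. In (6), $B$ is unchanged, and the terms of $A$ become $(2-\gamma)\xi_k^2-K$. They have mean $-(K-2+\gamma)<0$ and variance $2(2-\gamma)^2$, so Lemma 1 and (8) yield (5). $\square$

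It remains to compare (5) with Theorem 3 of Cao and Golubev. Since $2^j\ge j+1$,

$$
U(x)=\sum_{j\ge1}\frac{(2x)^j}{j+1}\ge\frac{x}{1-x},
\qquad\text{so}\qquad
\frac1{U^{-1}(\alpha)}\ge\frac{1+\alpha}{\alpha}\quad\text{for }\alpha>0 .
$$

For $K\ge2$ and $\alpha>0$, take $\gamma=2\alpha/(1+2\alpha)$. Then $(1-\gamma)^{-1}=1+2\alpha$, and the bracket in (5) is at most

$$
\frac6\gamma-4+\gamma=\frac3\alpha+2+\gamma<\frac{1+\alpha}{\alpha}+\frac{2}{U^{-1}(\alpha)} .
$$

This gives their part (i).

For $1<K<2$ and $0<\alpha<K-1$, take $\gamma=2-K/(1+\alpha)$. Then $(1-\gamma)^{-1}=(1+\alpha)/(K-1-\alpha)$, and the bracket in (5) equals

$$
\frac{2(1+\alpha)}{2-K+2\alpha}+\frac{K}{\alpha(1+\alpha)}<\frac{2(1+\alpha)}{2-K+2\alpha}+\frac{K}{U^{-1}(\alpha)} .
$$

This gives their part (ii).
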